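# How Many Unlabeled Regressors Does Prediction-Powered Causal Inference Need for Derivative Functionals?

Claude

*Autonomous unpublished manuscript*

## Abstract

This study asks when unlabeled regressors improve the convergence rate of prediction-powered causal inference, and how many are needed. We consider parameters defined by a linear differential operator of order $k\ge1$, such as the average marginal effect. We observe $N$ regressors in dimension $d$, of which $n$ are labeled. The regression function has smoothness $\beta\ge0$, and the regressor densities have smoothness $s+k$, so that the Riesz representer has smoothness $s$. If the two samples are known to come from the same population, root-$n$ estimation is possible if and only if

$$N\gtrsim N^*:=n^{(k+\max\{s,\,d/2\})/(s+\beta)}.$$

For $\beta\notin\{0,k\}$, efficient estimation is possible if and only if $N/N^*\to\infty$. These results cover nondifferentiable regression functions, for which the efficiency bound has no finite value at any fixed labeled proportion. If the populations may differ and $s+\beta+k\ge d/2$, we obtain the minimax rate as a function of both sample sizes and of the mixing weight that defines the target population. If $s+\beta+k<d/2$, no number of unlabeled regressors gives root-$n$ estimation in that model. The upper bounds use a Riesz representer estimator with two bandwidths.

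## 1 Introduction

This study examines how large the gain from unlabeled regressors can be. Kato (2026) develops prediction-powered causal inference (PPCI) for averages of a linear map $\mathcal D\gamma_0$ of the regression function $\gamma_0$. When the labeled and unlabeled regressors have the same distribution and $\rho=n/N$ is fixed, his efficiency bound under $\sqrt n$ normalization is

$$A_0+\rho B_0,\qquad A_0=\mathbb E[\alpha_0(X)^2\operatorname{Var}(Y\mid X)],\qquad B_0=\operatorname{Var}(\mathcal D\gamma_0(X)),$$

where $\alpha_0$ is the Riesz representer. Unlabeled regressors thus reduce the variance by $(1-\rho)B_0$.

For the average treatment effect with a bounded outcome, $B_0$ is bounded. For the average marginal effect (AME), another of Kato's examples, $\mathcal D$ is a derivative. Then $B_0$ can be arbitrarily large, or infinite, while $A_0$ stays bounded. This suggests that unlabeled regressors can make an irregular parameter root-$n$ estimable. A bound derived at fixed $\rho$ cannot say whether this happens or how fast $\rho$ must vanish.

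We answer both questions for every linear differential operator with smooth coefficients. As an example, consider the AME with $d=2$, a twice differentiable density, and $\beta=1/2$, a class that includes regression functions with jumps. At every fixed $\rho$, the minimax rate is $n^{-3/8}$. It becomes $n^{-1/2}$ exactly when $N\gtrsim n^{4/3}$, and the variance $A_0$ is attained when $N/n^{4/3}\to\infty$.

### 1.1 Contribution

Our contributions are as follows.

**Required number of regressors.** We give necessary and sufficient conditions for root-$n$ estimation for all $k\ge1$, $s>0$, $\beta\ge0$, and $d\ge1$, with no logarithmic gaps. For $\beta\notin\{0,k\}$, we do the same for efficiency.

**Role of the target population.** Kato evaluates the parameter under a mixture with weight $\kappa$ on the labeled population. We determine how the rate depends on $\kappa$. A fixed $\kappa>0$ removes the gain in rate, whereas the pooled choice $\kappa=\rho$ preserves it.

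**Two-bandwidth Riesz regression.** We construct a representer estimator whose error is small when integrated against smooth functions. It attains the thresholds even where the usual product-rate condition fails.

### 1.2 Related Work

This study connects semi-supervised inference with minimax estimation of functionals.

Semi-supervised and prediction-powered inference mainly concern variance reduction for parameters that are already root-$n$ estimable (Zhang et al., 2019; Angelopoulos et al., 2023; Lee and Kim, 2026). Kato (2026) treats the regression functionals of Chernozhukov et al. (2022), assuming finite $B_0$, fixed $\rho$, and a product-rate condition. At the other extreme, a known design permits root-$n$ estimation without smoothness of the regression function (Robins and Ritov, 1997). We determine how much unlabeled data replaces that knowledge.

Average derivatives have been studied with a single labeled sample (Härdle and Stoker, 1989; Powell et al., 1989; Newey and Stoker, 1993). Schafgans and Zinde-Walsh (2010) allow rough densities. Cattaneo et al. (2014) analyze the variance term $1/(n^2h^{d+2})$ of a density-weighted estimator with bandwidth $h$, and a two-sample analogue of this term appears below. Klyne and Shah (2023) smooth a nondifferentiable regression *estimate*, as we do, but their true regression function is differentiable. Newey and Robins (2018) and Holzmann and Meister (2024) estimate integrals of a regression function against a known weight. Our weight is unknown and involves derivatives of the unlabeled density.

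Several tools come from earlier work. Expanding an inverse Gram matrix is a device from higher-order influence functions (Robins et al., 2008; Mukherjee et al., 2017). Estimating each factor from a separate subsample follows Newey and Robins (2018), and we use the twicing kernels of Newey et al. (2004). Our lower bounds use random perturbations as in Bickel and Ritov (1988) and Birgé and Massart (1995). The barrier at $d/2$, and the construction in Step 5 of Appendix A.1, adapt Robins et al. (2009).

## 2 Setup

The regressor $X$ takes values in the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and $|Y|\le1$. The torus removes the boundary term in integration by parts, which Kato (2026) also assumes to vanish. Let $\gamma_0(x)=\mathbb E[Y\mid X=x]$, and let $p$ and $q$ be the densities of the labeled and unlabeled regressors.

### 2.1 Parameter of Interest

Fix $\mathcal D=\sum_{|\nu|\le k}c_\nu\partial^\nu$, where $k\ge1$, the $c_\nu$ are known $C^\infty$ functions, and some $c_\nu$ with $|\nu|=k$ is not identically zero. Let $\mathcal D^*$ be its formal adjoint. For a known $\kappa\in[0,1]$, define

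$$v_0=\kappa p+(1-\kappa)q,\qquad \theta_0=\int\gamma_0\,\mathcal D^*v_0,\qquad \alpha_0=\frac{\mathcal D^*v_0}{p}.$$

If $\gamma_0$ has $k$ derivatives, then $\theta_0=\int(\mathcal D\gamma_0)v_0$, which is the PPCI parameter.

**Example.** The choice $\mathcal D=\partial_1$ gives the AME. For every bounded $\gamma_0$, it is the derivative at $\epsilon=0$ of $\int\gamma_0(x+\epsilon e_1)v_0(x)\,dx$, the marginal effect of shifting the treatment. The choices $c(x)\partial_1$, $\partial_1^2$, and $\partial_1\partial_2$ give weighted marginal effects, average curvature, and average interaction effects.

### 2.2 Observations

We observe $n$ i.i.d. pairs $(X_i,Y_i)$ with $X_i\sim p$ and, independently, $m$ i.i.d. regressors with density $q$. Put $N=n+m$ and $\rho=n/N$. We assume $m\ge c_0n$ for a fixed $c_0>0$. Both $m$ and $\kappa$ may depend on $n$.

For $u>0$, $j=\lceil u\rceil-1$, and $\ell\in\{2,\infty\}$, let

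$$\|f\|_{u,\ell}=\max_{|\nu|\le j}\|\partial^\nu f\|_\ell+\max_{|\nu|=j}\sup_{y\ne0}\frac{\|\partial^\nu f(\cdot+y)-\partial^\nu f\|_\ell}{|y|^{u-j}},$$

and let $\|f\|_{0,\ell}=\|f\|_\ell$. Fix $s>0$, $\beta\ge0$, and $L>1$. We assume $p,q\in\mathcal P$ and $\gamma_0\in\Gamma$, where

$$\mathcal P=\{\text{densities }p:\ p\ge1/L,\ \|p\|_{s+k,\infty}\le L\},\qquad \Gamma=\{\gamma:\ |\gamma|\le1,\ \|\gamma\|_{\beta,2}\le L\}.$$

The class $\Gamma$ contains a Hölder ball, and our lower bounds use only that ball. Bounded functions of bounded variation have finite $\|\cdot\|_{1/2,2}$ norm. The case $\beta=0$ imposes no smoothness.

We consider two models. In each, $v_0$ is a mixture of *strata* $(\pi,v,M)$, where $\pi$ is a weight, $v$ is a density, and $M$ is the number of regressors drawn from $v$. We write $N_P$ for the number of regressors known to have density $p$.

**Same-population model.** It is known that $p=q$. There is one stratum $(1,p,N)$, and $N_P=N$. The parameter does not depend on $\kappa$, and we set $\kappa=\rho$.

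**Two-population model.** The densities vary separately over $\mathcal P$. The strata are $(\kappa,p,n)$ and $(1-\kappa,q,m)$, and $N_P=n$.

### 2.3 Goal

Our first object is the minimax error

$$\mathfrak R=\inf_{\widehat\theta}\ \sup\ \{\mathbb E(\widehat\theta-\theta_0)^2\}^{1/2},$$

where the supremum is over the model. The second is efficiency. Let $\widehat V$ be the mixture, with weights $\kappa$ and $1-\kappa$, of the two empirical regressor distributions, and put

$$\Lambda=\frac1n\sum_{i=1}^n\alpha_0(X_i)\{Y_i-\gamma_0(X_i)\}+\mathbb 1\{\beta>k\}\big(\widehat V[\mathcal D\gamma_0]-\theta_0\big).$$

For $\beta\notin\{0,k\}$, we call $\widehat\theta$ *efficient* if $\sup\mathbb E(\widehat\theta-\theta_0-\Lambda)^2=o(1/n)$. When $\beta>k$, $\Lambda$ is the efficient linear term in Kato (2026). When $\beta<k$, it has variance $A_0/n$, so efficiency means that not knowing the densities costs nothing to first order.

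**Notation.** Let

$$a=s+k,\qquad S=s+\beta,\qquad t=s+\beta+k,\qquad r(M)=\max\big\{M^{-S/(2a)},\ (nM)^{-S/(2t+d)}\big\}.$$

Let $\bar r$ be the sum of $\pi r(M)$ over the strata:

$$\bar r=\begin{cases}r(N)&\text{in the same-population model},\\ \kappa r(n)+(1-\kappa)r(m)&\text{in the two-population model}.\end{cases}$$

Norms and the inner product $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure. All bounds hold for sufficiently large $n$. Constants depend only on $(\mathcal D,s,\beta,d,L,c_0)$, and in particular not on $m$ or $\kappa$.

## 3 Minimax Lower Bounds

We begin with the limits that apply to every estimator. All proofs are in the Appendix.

**Theorem 3.1 (Lower bounds).** *In either model, if $N_P\ge n^{d/(2t)}$, then $\mathfrak R\gtrsim n^{-1/2}+\bar r$. If $N_P<n^{d/(2t)}$, then $\mathfrak R\gtrsim n^{-1/2+\varepsilon}$ for a constant $\varepsilon>0$.*

The two terms in $r(M)$ have different sources. The first is present even if $\gamma_0$ is known, because $\theta_0$ is then a possibly irregular linear functional of a density. The second arises when $\gamma_0$ and the density oscillate together with unknown signs. Detecting their alignment requires a label and a regressor in the same small cell, which explains the product $nM$.

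**Theorem 3.2 (Necessary conditions for efficiency).** *Let $\beta\notin\{0,k\}$. In either model, an efficient estimator exists only if*

$$N_P/n^{d/(2t)}\to\infty\qquad\text{and}\qquad\sqrt n\,\bar r\to0.\tag{1}$$

## 4 Two-Bandwidth Semi-Supervised Riesz Regression

Assume $N_P\ge n^{d/(2t)}$. By linearity, we can treat one stratum $(\pi,v,M)$ at a time. Put $\omega=\mathcal D^*v$, $\alpha=\omega/p$, and $\vartheta=\langle\gamma_0,\omega\rangle$. We estimate $\omega$ at bandwidth $h$ and divide by $p$ at bandwidth $b$, where

$$h=r(M)^{1/S},\qquad b=(nN_P)^{-1/(2t+d)}.$$

Write $r=r(M)$ and $\tau=1/(N_Pb^d)$. These choices give

$$\frac1{Mh^{d+2k}}\le nr^2,\qquad\frac{h^{2\beta-2k}}M\le r^2,\qquad b^{2t}=\frac\tau n,\qquad\tau=\Big(\frac{n^d}{N_P^{2t}}\Big)^{1/(2t+d)}\le1.\tag{2}$$

For a smooth $F$ supported in $(-1/2,1/2)^d$ and a finite signed measure $\mu$, let

$$T_{F,b}\,\mu(x)=\int b^{-d}F\big((y-x)/b\big)\,\mu(dy).$$

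We identify a function with the measure that has it as density. The operator $T_{F,b}$ and its adjoint are bounded on $L^2$ and $L^\infty$, uniformly in $b\le1$.

### 4.1 Construction

**Population version.** Fix a smooth probability density $w$ supported in $(-1/2,1/2)^d$. Let $z$ be the vector of monomials of degree at most $\lceil t\rceil$, and define

$$T=T_{wz,b},\qquad G=T_{wzz^\top,b}\,p,\qquad Re=T^*(G^{-1}Te),\qquad\iota=z(0)^\top G^{-1}\textstyle\int wz.$$

The vector $G(x)^{-1}Te(x)$ solves squared-loss Riesz regression for the functional $\langle\cdot,e\rangle$ over polynomials near $x$. The operator $R$ averages these local fits, and $\iota$ approximates $1/p$. We approximate division by $p$ with

$$\mathcal We=\iota e+R(e-\iota ep).$$

The first term retains oscillations of $e$ at scales finer than $b$. The second applies Riesz regression to the imbalance left by the first.

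**Empirical version.** Let $J=d+3$. We use one block of order $M$ regressors with density $v$, and $2J$ blocks of order $N_P$ regressors with density $p$. All blocks are disjoint.

1. Take a smooth even kernel $K_0$ supported in $(-1/4,1/4)^d$, with integral one and vanishing moments of orders $1,\dots,\lceil t\rceil$. Put $K=2K_0-K_0*K_0$. With $\widehat V_0$ the empirical distribution of the $v$-block, set $\widehat\omega=\mathcal D^*T_{K,h}\widehat V_0$.

2. From one $p$-block, form a histogram $\bar p$ with bin side of order $N_P^{-1/(d+2)}$, clipped to $[1/L,L]$. Set $\bar G=T_{wzz^\top,b}\,\bar p$.

3. From the empirical distributions $\widehat P_1,\dots,\widehat P_{J-1}$ of further $p$-blocks, form $\widehat G_i=T_{wzz^\top,b}\widehat P_i$ and
$$\widehat H=\sum_{j=0}^{J-1}(I-\bar G^{-1}\widehat G_1)\cdots(I-\bar G^{-1}\widehat G_j)\,\bar G^{-1}.$$
Form $\widehat H'$ in the same way from $J-1$ other blocks. Set $\widehat R\mu=T^*(\widehat H\,T\mu)$ and $\widehat\iota=z(0)^\top\widehat H'\int wz$.

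4. With $\widehat P_0$ the empirical distribution of the last block, set
$$\widehat{\mathcal W}e=\widehat\iota\,e+\widehat R\big(e-\widehat\iota\,e\,\widehat P_0\big),\qquad\widehat\alpha=\widehat{\mathcal W}\widehat\omega.$$

### 4.2 Error Analysis

Let $\|f\|_*=\|f\|_{k,2}$ if $\beta>k$, and $\|f\|_*=\|f\|_2$ otherwise.

**Theorem 4.1 (Error bounds for the representer).** *Uniformly over $p,v\in\mathcal P$ and nonrandom $f\in\Gamma-\Gamma$,*

$$\mathbb E\|\widehat\alpha-\alpha\|_2^2\lesssim nr^2+\tau+h^{2s}+b^{2a},\tag{3}$$

$$\mathbb E\langle fp,\widehat\alpha-\alpha\rangle^2\lesssim r^2+\frac{\tau+h^{2s}+\|f\|_*^2}{n}.\tag{4}$$

Bound (4) replaces the product-rate condition. It can be of order $1/n$ even when (3) does not tend to zero.

### 4.3 Estimator of the Parameter of Interest

**Regression function estimation.** If $\beta=0$, set $\widetilde\gamma=0$. Otherwise $\Gamma$ is compact in $L^2$, and we let $\widetilde\gamma$ be the least squares estimator over a finite net of $\Gamma$ whose mesh tends to zero and whose cardinality is at most $n$. Set $\widehat\gamma=\widetilde\gamma$ if $\beta>k$, and $\widehat\gamma=T_{w,h}\widetilde\gamma$ otherwise.

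**Cross-fitting.** Split each sample into three equal folds, discarding at most two observations from each. For $j$ modulo 3, construct $\widehat\gamma$ from fold $j+1$ and $\widehat\alpha$ from the regressors in fold $j+2$. Let $\mathbb P_j$ average over the labeled pairs in fold $j$, and let $\mathbb V_j$ average over the stratum's regressors in fold $j$. Put

$$\widehat\vartheta_j=\mathbb P_j\big[\widehat\alpha(X)\{Y-\widehat\gamma(X)\}\big]+\mathbb V_j[\mathcal D\widehat\gamma].$$

The estimator $\widehat\theta$ averages $\widehat\vartheta_j$ over $j$ and sums over the strata with weights $\pi$. It is Kato's estimating-equation estimator, applied stratum by stratum with different nuisance estimators.

## 5 Theoretical Properties

### 5.1 Minimax Rate and Efficiency

The estimator matches the lower bounds of Section 3.

**Theorem 5.1 (Minimax rate and efficiency).** *The following hold in either model.*

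1. *If $N_P\ge n^{d/(2t)}$, then $\mathfrak R\asymp n^{-1/2}+\bar r$, and $\widehat\theta$ attains this rate.*
2. *If $\beta\notin\{0,k\}$, an efficient estimator exists if and only if (1) holds. In that case $\widehat\theta$ is efficient.*

### 5.2 Gain in Rate

Solving $r(N)\lesssim n^{-1/2}$ gives the threshold $N^*=n^{(k+\max\{s,d/2\})/(s+\beta)}$.

**Corollary 5.2 (Required number of regressors).** *Assume $\beta\notin\{0,k\}$ in the statements about efficiency.*

1. *In the same-population model, $\mathfrak R=O(n^{-1/2})$ if and only if $N\gtrsim N^*$. An efficient estimator exists if and only if $N/N^*\to\infty$.*
2. *In the two-population model with $\kappa\le\rho$, $\mathfrak R=O(n^{-1/2})$ if and only if $t\ge d/2$ and $N\gtrsim N^*$. An efficient estimator exists if and only if $t>d/2$ and $N/N^*\to\infty$.*
3. *In the two-population model with $t\ge d/2$ and $\kappa$ bounded away from zero, $\mathfrak R\asymp n^{-1/2}+r(n)$ for every $m$.*

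Thus root-$n$ estimation requires a vanishing labeled proportion exactly when $\beta<k$ or $s+\beta<k+d/2$. If $s\ge d/2$, the threshold does not depend on the dimension. For instance, the AME of an arbitrary bounded regression function then requires $N\gtrsim n^{1+1/s}$.

At $p=q$ and $\kappa=\rho$, the two models have the same linear term $\Lambda$. When $t<d/2$, however, root-$n$ estimation is possible only in the model where the equality $p=q$ is known.

**Remark (Product-rate condition).** Take $k=1$, $d=2$, $s=1$, and $\beta=1/2$, as in the Introduction. The standard $L^2$ rates are $n^{-1/6}$ for the regression function and $N^{-1/6}$ for the density derivative. Their product is $o(n^{-1/2})$ only if $N/n^2\to\infty$. Corollary 5.2 requires only $N/n^{4/3}\to\infty$.

## 6 Conclusion

For derivative functionals, unlabeled regressors can change the convergence rate. We have determined how many are needed for root-$n$ and efficient estimation, and how the answer depends on the target population. Our estimator uses the smoothness indices, and we do not study adaptation. When $N_P<n^{d/(2t)}$, we prove that root-$n$ estimation is impossible but do not determine the exact slower rate.

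## A Proofs for Section 3

Write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. This quantity is subadditive over products and satisfies $H^2\le\int(f-g)^2/(f+g)\le2H^2$.

We use Le Cam's bound in the following form. Suppose that two priors, indexed by $\sigma=\pm1$, give mixture distributions with $H^2\le1/4$. Suppose also that $\sigma$ times the parameter is at least $\Delta$ under prior $\sigma$. Then every estimator, randomized or not, has maximal root mean squared error at least $\Delta/2$.

### A.1 Proof of Theorem 3.1

Throughout, $Y\in\{-1,1\}$, so its conditional density relative to a fair sign is $1+y\gamma_0(x)$. The letter $c$ denotes a sufficiently small fixed constant.

**Step 1: Perturbations.** Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $|\psi|\le1$ that is orthogonal to all polynomials of degree at most $t+d$. Divide $\mathbb T^d$ into cubes of side $h$ with corners $x_j$. Each value of $h$ below is rounded down to the reciprocal of an integer and satisfies $h\lesssim n^{-1/(2t+d)}$. Put

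$$\psi_j(x)=\psi\big((x-x_j)/h\big),\qquad\phi_j=h^k\mathcal D^*\psi_j,\qquad\delta=ch^a,\qquad\eta=ch^\beta.$$

Both $\psi_j$ and $\phi_j$ are supported in cube $j$. Their sums with arbitrary signs have $\|\cdot\|_{u,\infty}$ norm $O(h^{-u})$ for each fixed $u\ge0$. As $h\to0$,

$$\sum_j\|\phi_j\|_2^2\to\int_{\mathbb T^d}\Big\|\sum_{|\nu|=k}c_\nu(x)\partial^\nu\psi\Big\|_{L^2(\mathbb R^d)}^2dx.$$

The limit is positive. Indeed, by the Fourier transform, a nonzero constant-coefficient operator cannot annihilate a nonzero compactly supported function.

For every fixed smooth $F$, Taylor's theorem and the vanishing moments give

$$\sum_j|\langle F,\psi_j\rangle|+\sum_j|\langle F,\phi_j\rangle|\lesssim h^{t+d}=o(n^{-1/2}).\tag{5}$$

We also fix a smooth $q_1\in\mathcal P$ such that $\chi=\mathcal D^*(q_1-1)$ is nonzero and $|\chi|\le1$. Adding to $1$ a small multiple of $\sum_j\psi_j$, at one fixed small $h$, gives such a density.

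**Step 2: The parametric term.** Choose $q_\circ\in\{1,q_1\}$ with $\mathcal D^*q_\circ\ne0$. Let $p=q=q_\circ$ and $\gamma_0=\sigma cn^{-1/2}\mathcal D^*q_\circ$. Then $H^2\lesssim c^2$ and $\sigma\theta_0\asymp n^{-1/2}$, so $\mathfrak R\gtrsim n^{-1/2}$. This bound absorbs the $o(n^{-1/2})$ terms below.

**Step 3: A known regression function.** Fix a stratum $(\pi,v,M)$. For signs $\lambda_j$ and $\lambda_j'$, put

$$v=1+\delta\sum_j\lambda_j\psi_j,\qquad\gamma_0=\eta\sum_j\lambda_j'\phi_j.$$

Give the other stratum, if there is one, the uniform density. These functions belong to the model, and $|v-1|,|\gamma_0|\le1/2$. If $\lambda_j\lambda_j'=\sigma$ for all $j$, then (5) with $F=\mathcal D^*1$ gives

$$\theta_0=\sigma c^2\pi h^S\sum_j\|\phi_j\|_2^2+o(n^{-1/2}).\tag{6}$$

Take $\lambda_j'=1$, $\lambda_j=\sigma$, and $h=M^{-1/(2a)}$. Then $H^2\lesssim M\delta^2\lesssim c^2$. Hence $\mathfrak R\gtrsim\pi M^{-S/(2a)}$.

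**Step 4: Aligned perturbations.** In the same construction, let the $\lambda_j$ be independent fair signs and set $\lambda_j'=\sigma\lambda_j$. Every cube has probability $h^d$ under every density used. We may therefore condition on which cube contains each observation. The cubes are then independent under both mixtures.

Suppose that cube $j$ contains $n_j$ labeled pairs and $M_j$ regressors from the perturbed stratum. Taking products over these two sets, respectively, define

$$\Phi_\pm=\prod_i\{1\pm\eta y_i\phi_j(x_i)\},\qquad\Psi_\pm=\prod_i\{1\pm\delta\psi_j(x_i)\}.$$

Relative to uniform regressors and fair signs, the two mixture densities in this cube are $Z_\pm=(\Psi_+\Phi_\pm+\Psi_-\Phi_\mp)/2$. They satisfy

$$\frac{(Z_+-Z_-)^2}{Z_++Z_-}=\frac12\cdot\frac{(\Psi_+-\Psi_-)^2}{\Psi_++\Psi_-}\cdot\frac{(\Phi_+-\Phi_-)^2}{\Phi_++\Phi_-}.$$

Integrate first over the outcomes. By subadditivity, the last factor contributes $O(n_j\eta^2)$, uniformly in the regressors. The remaining integral is $O(M_j\delta^2)$. Consequently,

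$$H^2\lesssim\delta^2\eta^2\,\mathbb E\sum_jn_jM_j\le c^4h^{2t}(nMh^d+n\xi),\tag{7}$$

where $\xi=1$ if the stratum contains the labeled regressors and $\xi=0$ otherwise. Note that $\xi=1$ implies $M=N_P$.

Suppose that $N_P\ge n^{d/(2t)}$, and take $h=(nM)^{-1/(2t+d)}$. If $\xi=1$, then $Mh^d\gtrsim1$. Thus (7) is $O(c^4)$ in both cases, and (6) gives $\mathfrak R\gtrsim\pi(nM)^{-S/(2t+d)}$. Together with Steps 2 and 3, this proves the first assertion.

Suppose instead that $N_P<n^{d/(2t)}$. Take the stratum with $\xi=1$ and $h=n^{-1/(2t)}$. Then $Mh^d\le1$, so (7) is again $O(c^4)$ and $\mathfrak R\gtrsim\pi n^{-S/(2t)}$. Since $S<t$, this proves the second assertion in the same-population model. It also proves it in the two-population model when $\kappa\ge1/2$.

**Step 5: An unknown labeled density.** Consider the two-population model with $t\le d/2$. Given only the labeled sample, we can simulate unlabeled samples from $q_1$ and from $1$, apply an estimator to each, and subtract. The result estimates $(1-\kappa)\langle\gamma_0,\chi\rangle$ with at most twice the maximal error.

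Take $h=n^{-2/(2t+d)}$, so that $nh^d\le1$. With independent fair signs $\lambda_j$, put

$$p=1+\delta\sum_j\lambda_j\psi_j,\qquad\gamma_0=\frac{\sigma\eta\chi}{p}\sum_j\lambda_j\psi_j.$$

By the product rule, $\|\gamma_0\|_{u,\infty}\lesssim\eta h^{-u}$, so these functions belong to the model. The identity $x/(1+\delta x)=x-\delta x^2/(1+\delta x)$ and (5) give

$$\langle\gamma_0,\chi\rangle=-\sigma c^2h^t\sum_j\int\frac{\chi^2\psi_j^2}{p}+o(n^{-1/2}).$$

The sum is bounded away from zero.

In cube $j$, one labeled pair has density $1+\lambda_j\psi_j(x)\{\delta+\sigma\eta y\chi(x)\}$. Suppose that the cube contains $l$ pairs. Expand the product of their densities and average over $\lambda_j$. A term survives in the difference between $\sigma=1$ and $\sigma=-1$ only if it has an odd number of factors $\eta$ and an odd number of factors $\delta$. The difference therefore vanishes for $l\le1$ and is at most $2\cdot3^l\delta\eta$ in absolute value otherwise. Both mixture densities are at least $2^{-l}$. Since $l$ is binomial with mean $nh^d\le1$,

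$$H^2\lesssim h^{-d}\delta^2\eta^2\,\mathbb E\big[18^l\,\mathbb 1\{l\ge2\}\big]\lesssim n^2h^d\delta^2\eta^2\lesssim c^4.$$

Hence $\mathfrak R\gtrsim(1-\kappa)n^{-2t/(2t+d)}$. This settles the remaining case, $t<d/2$ and $\kappa<1/2$. ∎

### A.2 Proof of Theorem 3.2

Let $\widehat\theta$ be efficient. Since $\mathbb E\Lambda^2\lesssim1/n$, Theorem 3.1 gives $N_P\ge n^{d/(2t)}$ for large $n$ and $\bar r\lesssim n^{-1/2}$.

Consider the constructions in Steps 3–5. Let $q_\circ=1$ in Steps 3 and 4, and let $q_\circ$ be the simulated density in Step 5. Put $\alpha_\circ=\mathcal D^*\{\kappa+(1-\kappa)q_\circ\}$, which is a known function. In each construction,

$$\|\alpha_0-\alpha_\circ\|_\infty\lesssim h^s,\qquad\|\gamma_0\|_\infty\lesssim h^\beta,\qquad\|\mathcal D\gamma_0\|_\infty\lesssim h^{\beta-k}.$$

Thus $\Lambda$ differs from the centered sample mean of $\alpha_\circ(X)Y$ by a centered variable with variance $o(1/n)$. It follows that $\widehat\theta-n^{-1}\sum_i\alpha_\circ(X_i)Y_i$ estimates $\theta_0-\mu$ with root mean squared error $o(n^{-1/2})$, where $\mu=\int\alpha_\circ\gamma_0p$. We show that subtracting $\mu$ does not affect the separations used above.

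First suppose that $t=d/2$ in the two-population model. Then $\sqrt n\,r(n)\to\infty$, so $\kappa\to0$. In Step 5, the two values of $\mu$ differ by $(1-\kappa)\int\chi\gamma_0p$, which is $o(n^{-1/2})$ by (5). The separation remains of order $n^{-1/2}$, contradicting Le Cam's bound. Hence $t>d/2$, which is the first condition in (1) for this model.

Next suppose that $\pi r(M)\gtrsim n^{-1/2}$ along a subsequence for some stratum. Use whichever of Steps 3 and 4 has $h^S\asymp r(M)$. By (5), $\mu=o(n^{-1/2})+O(\xi h^t)$.

- In the same-population model, $h^t=o(h^S)$.
- In the two-population model with $\xi=1$, $h^t$ has order $n^{-t/(2a)}$ or $n^{-2t/(2t+d)}$. Both are $o(n^{-1/2})$, because $\beta>0$ and $t>d/2$.

In all cases $\mu=o(\pi h^S)$, and (6) again contradicts Le Cam's bound. Therefore $\sqrt n\,\bar r\to0$. In the same-population model, this implies $N/n^{(k+d/2)/S}\to\infty$, which gives the first condition in (1). ∎

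## B Proofs for Section 4

Taylor's theorem gives

$$\Big\|f(\cdot+y)-\sum_{|\nu|<u}\frac{y^\nu}{\nu!}\partial^\nu f\Big\|_\ell\lesssim|y|^u\|f\|_{u,\ell}.\tag{8}$$

Consequently, for $u\le t$ and each fixed smooth kernel $F$,

$$\|(I-T_{K_0,h})g\|_2\lesssim h^u\|g\|_{u,2},\qquad\|\partial^\nu T_{F,h}g\|_2\lesssim h^{-(|\nu|-u)_+}\|g\|_{u,2}.\tag{9}$$

For the second bound, move the derivatives onto $g$ if $|\nu|\le u$. Otherwise use (8) and the fact that $\partial^\nu F$ is orthogonal to polynomials of degree less than $|\nu|$.

### B.1 Error of the Division Operator

**Lemma B.1.** *For nonrandom $e\in L^2$ and $f\in\Gamma-\Gamma$,*

$$\mathbb E\|\widehat{\mathcal W}e-e/p\|_2^2\lesssim(\tau+b^{2a})\|e\|_2^2,\tag{10}$$

$$\mathbb E\langle fp,\widehat{\mathcal W}e-e/p\rangle^2\lesssim\frac1n\min\big\{\|e\|_2^2,\ (\tau+\|f\|_2^2)\|e\|_\infty^2\big\}.\tag{11}$$

*Proof.* We bound three errors in turn.

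**Approximation.** The eigenvalues of $G$ and $\bar G$ are bounded above and away from zero. Let $\Pi_x$ be the orthogonal projection onto the span of $z$ under the weight $w(\zeta)p(x+b\zeta)$. Write $g_x(\zeta)=g(x+b\zeta)$, and let $E_x$ be $g_x$ minus its Taylor polynomial in (8), with $u\le t$. On $[-1/2,1/2]^d$,

$$|(I-\Pi_x)g_x(\zeta)|=|(I-\Pi_x)E_x(\zeta)|\le|E_x(\zeta)|+C\int w|E_x|.$$

Moreover,

$$\iota(x)=[\Pi_x(1/p)_x](0),\qquad R(pf)(y)=\int w(\zeta)\,[\Pi_{y-b\zeta}f_{y-b\zeta}](\zeta)\,d\zeta.$$

By (8) and Minkowski's inequality, $\|1-\iota p\|_\infty\lesssim b^a$ and $\|R(pf)-f\|_2\lesssim b^\beta$. The operator $R$ is bounded and self-adjoint. Hence $\|\mathcal We-e/p\|_2\lesssim b^a\|e\|_2$, and

$$|\langle fp,\mathcal We-e/p\rangle|=|\langle R(pf)-f,\ (1-\iota p)e\rangle|\lesssim b^t\|e\|_2=\sqrt{\tau/n}\,\|e\|_2.$$

**Truncation.** Let $\epsilon=\|\bar p-p\|_\infty\le L$. Since $p$ is Lipschitz, Bernstein's inequality and a union bound over the bins give

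$$\mathbb E\epsilon^{2J}\lesssim\big(N_P^{-1/(d+2)}\log N_P\big)^{2J}\lesssim N_P^{-2}\le\tau/n.$$

The matrix $U=I-\bar G^{-1}G$ has norm $O(\epsilon)$, uniformly in $x$. Given $\bar p$, both $\widehat H$ and $\widehat H'$ have mean

$$\sum_{j<J}U^j\bar G^{-1}=(I-U^J)G^{-1}.$$

By independence of the blocks, $\mathbb E[\widehat{\mathcal W}\mid\bar p]-\mathcal W$ has $L^2$ operator norm $O(\epsilon^J)$.

**Variance.** Condition on $\bar p$ and expand the matrix products. Then $\widehat{\mathcal W}$ is a sum of boundedly many products $\widehat O_1\cdots\widehat O_l$ of independent operators, with $l$ bounded. Each factor is multiplication by a bounded function, a nonrandom kernel operator, or one of

$$e\mapsto e\,T_{F,b}\widehat P,\qquad e\mapsto T_{F,b}(e\widehat P),$$

where $\widehat P$ is the empirical distribution of a $p$-block. The means $O_i=\mathbb E\widehat O_i$ and their adjoints are bounded on $L^2$ and $L^\infty$.

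Since $\int b^{-2d}F(y/b)^2dy\lesssim b^{-d}$, each factor satisfies

$$\mathbb E\|(\widehat O_i-O_i)e\|_2^2\lesssim\tau\|e\|_2^2.\tag{12}$$

For the two random types, $\langle g,\widehat O_ie\rangle$ equals $\widehat P[T_{F,b}^*(ge)]$ and $\widehat P[e\,T_{F,b}^*g]$, respectively. Therefore,

$$\mathbb E\langle g,(\widehat O_i-O_i)e\rangle^2\lesssim N_P^{-1}\min\big\{\|g\|_\infty^2\|e\|_2^2,\ \|g\|_2^2\|e\|_\infty^2\big\}.\tag{13}$$

Put $\widehat e_i=\widehat O_{i+1}\cdots\widehat O_le$ and $e_i=O_{i+1}\cdots O_le$. Downward induction, using (12) and $\tau\le1$, gives $\mathbb E\|\widehat e_i-e_i\|_2^2\lesssim\tau\|e\|_2^2$ for $0\le i\le l$. The case $i=0$ completes the proof of (10).

For (11), put $g_i=(O_1\cdots O_{i-1})^*(fp)$, so that $\|g_i\|_\infty\lesssim1$ and $\|g_i\|_2\lesssim\|f\|_2$. We have

$$\langle fp,\widehat e_0-e_0\rangle=\sum_{i=1}^l\langle g_i,(\widehat O_i-O_i)\widehat e_i\rangle,$$

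where $\widehat e_i$ is independent of $\widehat O_i$. By the first bound in (13), each term has second moment $O(\|e\|_2^2/N_P)$.

Alternatively, apply the second bound in (13) to $e_i$ and the first to $\widehat e_i-e_i$. This gives $O((\|f\|_2^2+\tau)\|e\|_\infty^2/N_P)$. Since $N_P\ge n$, combining the three errors proves (11). ∎

### B.2 Proof of Theorem 4.1

Write $\mathcal D^*=\sum_{|\nu|\le k}\widetilde c_\nu\partial^\nu$ with smooth coefficients, and put $e=\widehat\omega-\omega$. Since $I-T_{K,h}=(I-T_{K_0,h})^2$,

$$\mathbb Ee=-\sum_\nu\widetilde c_\nu(I-T_{K_0,h})^2\partial^\nu v.$$

Each $\partial^\nu v$ has bounded $\|\cdot\|_{s,2}$ norm, so (9) gives $\|\mathbb Ee\|_2\lesssim h^s$. The pointwise variance of $e$ is $O(1/(Mh^{d+2k}))$. By (2),

$$\mathbb E\|e\|_2^2\lesssim h^{2s}+nr^2.\tag{14}$$

Moving one factor $I-T_{K_0,h}$ onto $\widetilde c_\nu f$ gives $|\langle f,\mathbb Ee\rangle|\lesssim h^{\beta+s}=r$. Also,

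$$\langle f,\widehat\omega\rangle=\widehat V_0\Big[\sum_\nu(-1)^{|\nu|}\partial^\nu T_{K,h}(\widetilde c_\nu f)\Big].$$

By (9), its variance is $O(h^{2\beta-2k}/M)$ if $\beta\le k$ and $O(\|f\|_{k,2}^2/M)$ if $\beta>k$. Using (2) and $M\gtrsim n$, we obtain

$$\mathbb E\langle f,e\rangle^2\lesssim r^2+\|f\|_*^2/n.\tag{15}$$

Finally, decompose

$$\widehat\alpha-\alpha=(\widehat{\mathcal W}\omega-\omega/p)+(\widehat{\mathcal W}e-e/p)+e/p.$$

Here $\omega$ is bounded, and $e$ is independent of $\widehat{\mathcal W}$. Bound (3) follows from (10) and (14). For (4), apply the second bound in (11) to the first term. Apply the first bound in (11), together with (14), to the second term, and apply (15) to the third. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

The lower bound and the necessity of (1) are Theorems 3.1 and 3.2. For the converses, we may assume that $n$ and $m$ are multiples of three, because discarding observations changes $\Lambda$ by $O(1/n)$ in $L^2$.

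Fix a stratum and a fold, and put $f=\gamma_0-\widehat\gamma$. The class $\Gamma$ is closed, convex, and translation invariant, so $\widehat\gamma\in\Gamma$. In particular, $\|f\|_*\lesssim1$.

We claim that $\mathbb E\|f\|_*^2\to0$ uniformly if $\beta>0$. Hoeffding's inequality over the net gives $\mathbb E\|\widetilde\gamma-\gamma_0\|_2^2\to0$ uniformly. If $\beta\le k$, then $\|\widehat\gamma-\widetilde\gamma\|_2\lesssim h^{\min\{\beta,1\}}\to0$. If $\beta>k$, then $\Gamma$ is compact under $\|\cdot\|_{k,2}$, so uniform $L^2$ consistency implies uniform consistency in that norm. This proves the claim.

Let $P$ and $V$ denote expectation over a new labeled pair and over a new regressor with density $v$. Define

$$\Lambda_j=\mathbb P_j[\alpha(Y-\gamma_0)]+\mathbb 1\{\beta>k\}(\mathbb V_j-V)[\mathcal D\gamma_0].$$

Integration by parts gives $V[\mathcal D\widehat\gamma]=\vartheta-\langle fp,\alpha\rangle$. Therefore,

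$$\begin{aligned}\widehat\vartheta_j-\vartheta-\Lambda_j={}&(\mathbb P_j-P)\big[(\widehat\alpha-\alpha)(Y-\widehat\gamma)+\alpha f\big]\\&+(\mathbb V_j-V)\big[\mathcal D\widehat\gamma-\mathbb 1\{\beta>k\}\mathcal D\gamma_0\big]+\langle fp,\widehat\alpha-\alpha\rangle.\end{aligned}$$

The three folds are independent, so the terms can be bounded as follows.

- The first has second moment $O\big((\mathbb E\|\widehat\alpha-\alpha\|_2^2+\mathbb E\|f\|_2^2)/n\big)$, to which (3) applies.
- If $\beta\le k$, the second has second moment $O(h^{2\beta-2k}/M)=O(r^2)$, by (9) and (2). If $\beta>k$, it has second moment $O(\mathbb E\|f\|_*^2/n)$.
- The third is bounded by (4), conditionally on $f$.

Thus

$$\mathbb E(\widehat\vartheta_j-\vartheta-\Lambda_j)^2\lesssim r^2+\frac{\tau+h^{2s}+b^{2a}+\mathbb E\|f\|_*^2}{n}.$$

Averaging over folds and summing over strata turns $\vartheta$ into $\theta_0$ and $\Lambda_j$ into $\Lambda$. Since $\tau\le1$ and $\mathbb E\Lambda^2\lesssim1/n$, we obtain $\mathbb E(\widehat\theta-\theta_0)^2\lesssim\bar r^2+1/n$. This proves part 1.

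Under (1), $\tau\to0$ by (2), and $\bar r^2=o(1/n)$. Also $h,b\to0$, and $\mathbb E\|f\|_*^2\to0$ because $\beta>0$. Hence $\mathbb E(\widehat\theta-\theta_0-\Lambda)^2=o(1/n)$ uniformly, which proves part 2. ∎

### C.2 Proof of Corollary 5.2

We have

$$\sqrt n\,r(N)=\max\Big\{\big(n^{a/S}/N\big)^{S/(2a)},\ \big(n^{(k+d/2)/S}/N\big)^{S/(2t+d)}\Big\}.$$

This is bounded exactly when $N\gtrsim N^*$, and it tends to zero exactly when $N/N^*\to\infty$. Either condition implies $N/n^{d/(2t)}\to\infty$, because $(k+d/2)/S>d/(2t)$. Theorems 3.1 and 5.1 give part 1.

For part 2, $N_P=n$, so the conditions on $N_P$ become $t\ge d/2$ and $t>d/2$. Since $m\asymp N$ and $1-\kappa\gtrsim1$, we have $(1-\kappa)r(m)\asymp r(N)$. It remains to bound $\kappa r(n)$.

As a function of $M$, each term in $r(M)$ is proportional to $M^{-u}$ for some $u>0$. If $u\le1$, then $\rho$ times its value at $M=n$ is at most its value at $M=N$. Only the first term can have $u>1$, and its value at $M=n$ is then at most $1/n$. Hence $\kappa r(n)\le r(N)+1/n$, and part 2 follows.

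Part 3 follows from Theorem 5.1 and $r(m)\lesssim r(n)$. ∎
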